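\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\C}{\mathsf{C}}
\newcommand{\Cdet}{\mathsf{C}_{\mathrm{det}}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\TopStoch}{\mathsf{TopStoch}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cop}{\mathrm{copy}}
\newcommand{\del}{\mathrm{del}}

\title{Stochastic Symmetrisation via Free Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the main theorem of \citet{cornish2024a}: given a homomorphism $H \to G$ of groups in a Markov category that admits a coset map, the $H$-equivariant morphisms $X \to Y$ correspond naturally to the $G$-equivariant morphisms $G/H \otimes X \to Y$.
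We give a short proof under the same hypotheses.
After one deterministic change of variables, both sides appear as the same set of morphisms out of the free $G$-object on $X$, so there is no inverse to construct and no need to calculate with elements of stochastic morphisms.
We also shorten the proof of the companion theorem that orbit maps always exist for continuous Markov kernels.
\end{abstract}

\tableofcontents

\section{Introduction}

When a group $G$ acts on the inputs and outputs of a learning task, one often wants a model $k : X \to Y$ that is \emph{equivariant}, meaning that
\[
	k(g \cdot x) = g \cdot k(x)
\]
for every $g$ and $x$.
If the model has random outputs, the two sides are asked to agree in distribution.
\emph{Symmetrisation} produces such a model from one with fewer symmetries, for instance by canonicalising its input \citep{kaba2023} or by averaging over a random group element \citep{kim2023}.

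\paragraph{The symmetrisation bijection}

\citet{cornish2024a} traces these techniques, together with their stochastic versions, to a single result about \emph{Markov categories} \citep{cho2019,fritz2020}.
Let $\varphi : H \to G$ be a homomorphism with a coset map $q : G \to G/H$, and let $R_\varphi$ denote restriction of actions along $\varphi$.
Theorem 5.1 of that paper gives a natural bijection
\begin{equation} \label{eq:bijection}
	\C^H(R_\varphi X, R_\varphi Y) \;\cong\; \C^G(G/H \otimes X, Y), \qquad k \mapsto k^\sharp.
\end{equation}
For ordinary functions, $k^\sharp(gH, x) = g \cdot k(g^{-1} \cdot x)$.
Precomposing $k^\sharp$ with any equivariant $X \to G/H \otimes X$ then yields a $G$-equivariant model.
Our aim is a simpler proof of \eqref{eq:bijection} in full generality.

\paragraph{Existing proofs}

The original proof \citep[Appendix C.1]{cornish2024a} is a direct verification.
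It shows that $g \cdot k(g^{-1} \cdot x)$ is $H$-invariant, that it is $G$-equivariant, and that the two actions involved commute, so that general results on actions on orbit spaces apply.
It then introduces a morphism $\eta : X \to G/H \otimes X$, shows that $\eta$ is $H$-equivariant, and checks in both directions that precomposition by $\eta$ inverts $k \mapsto k^\sharp$.
Four of these six calculations involve stochastic morphisms.
They are carried out for sets, as a shorthand for longer arguments with string diagrams that are not written out (see Remark C.1 there).

\citet[Appendix C]{cornish2024b} gives a shorter calculation with elements, for sets and subgroups only.
\citet{zhang2025} apply the theory to diffusion models and derive the case they need from the original paper.
We are not aware of another proof of the general statement.

\paragraph{Our approach}

Replacing $x$ by $g \cdot x$ turns the formula for $m = k^\sharp$ into
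\begin{equation} \label{eq:intro}
	m(gH, g \cdot x) = g \cdot k(x).
\end{equation}
Each side is now governed by a universal property.
The right-hand side is the general equivariant morphism out of a \emph{free} $G$-object, and the left-hand side is the general morphism that factors through a certain \emph{coequaliser}.
Each of $k$ and $m$ therefore determines the other, and the same two properties tell us which $k$ and $m$ occur.

This removes the commuting actions, the morphism $\eta$, and both inverse laws.
The change of variables is deterministic, so it can be checked with elements rigorously.
Stochastic morphisms enter only through one-line identities between composites, all of which we write out.
The proof uses no result from \citet{cornish2024a}, and its only external input is that deterministic morphisms form a cartesian monoidal category.

\paragraph{Related constructions}

The ingredients are classical.
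Free actions of a monoid are treated in Section VII.4 of \citet{maclane1998}.
The change of variables is the \emph{shear} map, which underlies the isomorphism $G \times_H X \cong G/H \times X$ for $G$-spaces \citep[Chapter I, (1.6)]{may1996}.
It also appears as the Hopf operator of \citet{bruguieres2011}, and in the projection formula for Hopf algebras (see e.g.\ Lemma 7.1 of \citet{flake2024}).
\citet{cornish2024a,cornish2024b} already points to this isomorphism and the induction adjunction as the explanation of \eqref{eq:bijection} for sets.
Our contribution is to turn that explanation into a short, complete proof for every Markov category, using only the given coset map.

\paragraph{Outline}

Sections \ref{sec:background} and \ref{sec:groups} collect the definitions, and Section \ref{sec:main} states and proves the main theorem.
The Appendix constructs the action of $G$ on $G/H$ that appears in its statement.
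It also gives a short proof of the other theorem of \citet{cornish2024a}, which ensures that coset maps exist for continuous Markov kernels.

\section{Background on Markov categories} \label{sec:background}

\subsection{Markov categories and determinism}

A \emph{Markov category} is a symmetric monoidal category $(\C, \otimes, I)$ with $I$ terminal, in which every object $X$ carries a commutative comonoid structure $\cop_X : X \to X \otimes X$, $\del_X : X \to I$ compatible with $\otimes$ \citep[Definition 2.1]{fritz2020}.
We suppress associators and unitors.
A morphism $f$ is \emph{deterministic} if
\begin{equation} \label{eq:det}
	\cop \circ f = (f \otimes f) \circ \cop.
\end{equation}
The deterministic morphisms form a monoidal subcategory $\Cdet$ that contains all the structure morphisms, and in which $\otimes$ is the categorical product \citep[Remark 10.13]{fritz2020}.

\begin{remark}
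	As in any category with finite products, morphisms of $\Cdet$ can be defined and compared using variables.
	A variable denotes a product projection, a tuple denotes a pairing, and application denotes composition.
	Our proofs use this notation for deterministic morphisms only.
\end{remark}

\subsection{Examples}

The category $\Set$ of sets and functions is a Markov category in which everything is deterministic.

In $\TopStoch$, the objects are topological spaces and $\otimes$ is their product.
A morphism $k : X \to Y$ assigns to each $x$ a Borel probability measure $k(dy|x)$, such that $x \mapsto k(B|x)$ is lower semicontinuous for every open $B$ \citep[Section 4]{fritz2021}.\footnote{The measures in this construction are $\tau$-smooth. We will only use Dirac measures and the values of given morphisms, so this condition never needs checking.}
Composition is given by $(m \circ k)(B|x) = \int m(B|y) \, k(dy|x)$.
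Every continuous function gives a deterministic morphism, its Dirac kernel.
A deterministic morphism takes only the values $0$ and $1$ on an open set $B$, as follows by evaluating \eqref{eq:det} on $B \times B$.

\section{Groups and cosets in Markov categories} \label{sec:groups}

The definitions in this section are those of \citet[Sections 3 and 4]{cornish2024a}.

\subsection{Actions and equivariance}

\begin{definition}
	\emph{Groups}, \emph{homomorphisms}, and \emph{actions} in a Markov category $\C$ are the usual ones internal to $\Cdet$.
	We write $\mu : G \otimes G \to G$ for multiplication and $e : I \to G$ for the unit.
	A \emph{$G$-object} is an object $X$ together with an action $\alpha_X : G \otimes X \to X$, also written $g \cdot x$.
	Thus $\alpha_X$ is deterministic, associative, and unital:
	\[
		\alpha_X \circ (\mu \otimes \id_X) = \alpha_X \circ (\id_G \otimes \alpha_X),
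		\qquad
		\alpha_X \circ (e \otimes \id_X) = \id_X.
	\]
\end{definition}

\begin{definition}
	A morphism $k : X \to Y$ between $G$-objects, deterministic or not, is \emph{equivariant} if
	\[
		k \circ \alpha_X = \alpha_Y \circ (\id_G \otimes k).
	\]
	The $G$-objects and equivariant morphisms form a category $\C^G$.
\end{definition}

A product of $G$-objects carries the diagonal action $g \cdot (x, y) = (g \cdot x, g \cdot y)$.
For a homomorphism $\varphi : H \to G$, the \emph{restriction} $R_\varphi X$ is $X$ with the $H$-action $\alpha_X \circ (\varphi \otimes \id_X)$.
So $k : X \to Y$ belongs to $\C^H(R_\varphi X, R_\varphi Y)$ exactly when
\begin{equation} \label{eq:H-equivariant}
	\alpha_Y \circ (\varphi \otimes k) = k \circ \alpha_X \circ (\varphi \otimes \id_X).
\end{equation}

\subsection{Orbits}

We write $\varepsilon(g, x) \coloneqq x$ for the trivial action of any group on any object.

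\begin{definition}
	An \emph{orbit map} for an action $\alpha : G \otimes X \to X$ is a deterministic $q : X \to X/G$ such that, for every object $W$, the morphism $q \otimes \id_W$ is a coequaliser in $\C$ of $\alpha \otimes \id_W$ and $\varepsilon \otimes \id_W$.
\end{definition}

By symmetry of $\otimes$, the same holds with identities attached on either side of $q$.
In particular, every $\id_V \otimes q \otimes \id_W$ is an epimorphism.

The next result is not used in proving the main theorem, but shows that its hypothesis always holds in $\TopStoch$.

\begin{theorem}[{\citealp[Theorem 3.40]{cornish2024a}}] \label{thm:topstoch}
	Orbit maps exist for all actions in $\TopStoch$.
\end{theorem}

\begin{proof}
	Deferred to Appendix \ref{app:topstoch}.
\end{proof}

\subsection{Cosets}

\begin{definition}
	For a homomorphism $\varphi : H \to G$, let $H$ act on $G$ by $\rho(h, g) \coloneqq g \, \varphi(h)^{-1}$.
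	An orbit map $q : G \to G/H$ for $\rho$ is called a \emph{$\varphi$-coset map}.
\end{definition}

In $\Set$, with $\varphi$ a subgroup inclusion, one may take $q(g) = gH$.
As in that case, $G/H$ is always a $G$-object.

\begin{proposition}[{\citealp[Proposition 3.48]{cornish2024a}}] \label{prop:coset-action}
	Given a $\varphi$-coset map $q$, exactly one action of $G$ on $G/H$ satisfies $g \cdot q(g') = q(gg')$.
\end{proposition}

\begin{proof}
	Deferred to Appendix \ref{app:coset-action}.
\end{proof}

\section{The symmetrisation bijection} \label{sec:main}

\subsection{Motivating idea}

Consider a function $n : G \times X \to Y$ in $\Set$.
It has the form of the right-hand side of \eqref{eq:intro} exactly when $n(gg', x) = g \cdot n(g', x)$.
It has the form of the left-hand side exactly when $n(g\varphi(h), x) = n(g, \varphi(h) \cdot x)$.
Written in terms of $k$, the second condition says that $k$ is $H$-equivariant.
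Written in terms of $m$, the first says that $m$ is $G$-equivariant.
The two sides of \eqref{eq:bijection} therefore both parameterise the functions $n$ that satisfy both conditions.
We now make this argument in a general Markov category.

\subsection{General statement}

For a $G$-object $Y$ and any morphism $f : W \to Y$ in $\C$, write
\[
	f^\wedge \coloneqq \alpha_Y \circ (\id_G \otimes f) : G \otimes W \to Y.
\]
Note that $(f \circ u)^\wedge = f^\wedge \circ (\id_G \otimes u)$.
When $W$ is a $G$-object, $f$ is equivariant if and only if $f \circ \alpha_W = f^\wedge$.
For a $G$-object $X$, the \emph{shear} $\sigma$ is the deterministic automorphism of $G \otimes X$ given by
\[
	\sigma(g, x) \coloneqq (g, g \cdot x), \qquad \sigma^{-1}(g, x) = (g, g^{-1} \cdot x).
\]

\begin{theorem}[{\citealp[Theorem 5.1]{cornish2024a}}] \label{thm:main}
	Let $\varphi : H \to G$ be a homomorphism in a Markov category $\C$, with a $\varphi$-coset map $q : G \to G/H$.
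	Give $G/H$ the action of Proposition \ref{prop:coset-action}, and let $X$ and $Y$ be $G$-objects.
	For each $k \in \C^H(R_\varphi X, R_\varphi Y)$, exactly one morphism $k^\sharp : G/H \otimes X \to Y$ in $\C$ satisfies
	\begin{equation} \label{eq:sharp}
		k^\sharp \circ (q \otimes \id_X) = k^\wedge \circ \sigma^{-1}.
	\end{equation}
	This morphism is equivariant, and $k \mapsto k^\sharp$ is a bijection
	\[
		\C^H(R_\varphi X, R_\varphi Y) \to \C^G(G/H \otimes X, Y)
	\]
	that is natural in $X$ and $Y$.
\end{theorem}

The right-hand side of \eqref{eq:sharp} is the morphism drawn as a string diagram in the original statement.
In $\Set$, it sends $(g, x)$ to $g \cdot k(g^{-1} \cdot x)$.

\subsection{Two universal properties}

For any object $W$, let $FW$ denote $G \otimes W$ with the action $\mu \otimes \id_W$.
The first lemma is the standard fact that $FW$ is free.

\begin{lemma} \label{lem:free}
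	The map $f \mapsto f^\wedge$ is a bijection $\C(W, Y) \to \C^G(FW, Y)$.
\end{lemma}

\begin{proof}
	Associativity gives $f^\wedge \circ (\mu \otimes \id_W) = \alpha_Y \circ (\mu \otimes f) = (f^\wedge)^\wedge$, so $f^\wedge$ is equivariant.
	Unitality gives $f^\wedge \circ (e \otimes \id_W) = f$, so the map is injective.
	If $n \circ (\mu \otimes \id_W) = n^\wedge$, then precomposing by $\id_G \otimes e \otimes \id_W$ gives $n = (n \circ (e \otimes \id_W))^\wedge$, so the map is surjective.
\end{proof}

For the second, define $a, b : G \otimes H \otimes X \to G \otimes X$ and $p : G \otimes X \to G/H \otimes X$ by
\[
	a(g, h, x) \coloneqq (g\varphi(h), x), \qquad
	b(g, h, x) \coloneqq (g, \varphi(h) \cdot x), \qquad
	p \coloneqq (q \otimes \id_X) \circ \sigma.
\]

\begin{lemma} \label{lem:coeq}
	The morphism $p$ is a coequaliser of $a$ and $b$ in $\C$.
\end{lemma}

\begin{proof}
	The morphism $\theta(g, h, x) \coloneqq (h, \, g\varphi(h), \, g\varphi(h) \cdot x)$ is invertible, with inverse $(h, g, x) \mapsto (g\varphi(h)^{-1}, \, h, \, g^{-1} \cdot x)$.
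	Moreover,
	\begin{align*}
		\sigma(a(g, h, x)) &= (g\varphi(h), \, g\varphi(h) \cdot x) = (\varepsilon \otimes \id_X)(\theta(g, h, x)), \\
		\sigma(b(g, h, x)) &= (g, \, g\varphi(h) \cdot x) = (\rho \otimes \id_X)(\theta(g, h, x)).
	\end{align*}
	So the isomorphisms $\theta$ and $\sigma$ identify the pair $a, b$ with the pair $\varepsilon \otimes \id_X, \rho \otimes \id_X$, whose coequaliser is $q \otimes \id_X$ by the definition of a coset map.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
	For arbitrary $k : X \to Y$ and $m : G/H \otimes X \to Y$ in $\C$, consider the equation
	\begin{equation} \label{eq:key}
		m \circ p = k^\wedge.
	\end{equation}
	Since $\sigma$ is invertible, this is equivalent to \eqref{eq:sharp} with $m$ in place of $k^\sharp$.
	Here $k$ determines $m$ because $p$ is an epimorphism, and $m$ determines $k$ by Lemma \ref{lem:free}.
	So \eqref{eq:key} is a bijection between the $k$ that occur in a solution and the $m$ that occur in a solution.
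	We identify these two sets.

	\emph{Which $k$ occur.}
	By Lemma \ref{lem:coeq}, $k$ occurs if and only if $k^\wedge \circ a = k^\wedge \circ b$.
	We have
	\[
		k^\wedge \circ a = \big(\alpha_Y \circ (\varphi \otimes k)\big)^\wedge,
		\qquad
		k^\wedge \circ b = \big(k \circ \alpha_X \circ (\varphi \otimes \id_X)\big)^\wedge,
	\]
	the first by associativity of $\alpha_Y$ and the second by definition.
	Since $(-)^\wedge$ is injective, these agree if and only if \eqref{eq:H-equivariant} holds, that is, $k$ is $H$-equivariant.

	\emph{Which $m$ occur.}
	By Lemma \ref{lem:free}, $m$ occurs if and only if $m \circ p : FX \to Y$ is equivariant.
	Since $p(gg', x) = (q(gg'), gg' \cdot x) = g \cdot p(g', x)$, this condition reads
	\[
		m \circ \alpha_{G/H \otimes X} \circ (\id_G \otimes p) = m^\wedge \circ (\id_G \otimes p).
	\]
	Now $\id_G \otimes p = (\id_G \otimes q \otimes \id_X) \circ (\id_G \otimes \sigma)$ is an epimorphism, so this holds if and only if $m$ is $G$-equivariant.

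	\emph{Naturality.}
	Let $u : X' \to X$ and $v : Y \to Y'$ be morphisms in $\C^G$, and let $p'$ be the analogue of $p$ for $X'$.
	Since $p = (q \otimes \alpha_X) \circ (\cop_G \otimes \id_X)$, equivariance of $u$ gives $(\id_{G/H} \otimes u) \circ p' = p \circ (\id_G \otimes u)$.
	Using \eqref{eq:key} and then equivariance of $v$, we obtain
	\[
		v \circ k^\sharp \circ (\id_{G/H} \otimes u) \circ p'
		= v \circ k^\wedge \circ (\id_G \otimes u)
		= (v \circ k \circ u)^\wedge.
	\]
	Hence $(v \circ k \circ u)^\sharp = v \circ k^\sharp \circ (\id_{G/H} \otimes u)$ by uniqueness.
\end{proof}

\begin{remark}
	Although the proof does not need it, the inverse can be read off by precomposing \eqref{eq:key} by $e \otimes \id_X$.
	This gives $k = m \circ \eta$, where $\eta(x) = (q(e), x)$ is the morphism used in the original proof.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Brugui\`eres et~al.(2011)]{bruguieres2011}
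A.~Brugui\`eres, S.~Lack, and A.~Virelizier.
Hopf monads on monoidal categories.
\emph{Advances in Mathematics}, 227, 2011.

\bibitem[Cho and Jacobs(2019)]{cho2019}
K.~Cho and B.~Jacobs.
Disintegration and Bayesian inversion via string diagrams.
\emph{Mathematical Structures in Computer Science}, 29, 2019.

\bibitem[Cornish(2024a)]{cornish2024a}
R.~Cornish.
Stochastic neural network symmetrisation in Markov categories.
arXiv:2406.11814, 2024.

\bibitem[Cornish(2024b)]{cornish2024b}
R.~Cornish.
Neural network symmetrisation in concrete settings.
arXiv:2412.09469, 2024.

\bibitem[Flake et~al.(2024)]{flake2024}
J.~Flake, R.~Laugwitz, and S.~Posur.
Projection formulas and induced functors on centers of monoidal categories.
arXiv:2402.10094, 2024.

\bibitem[Fritz(2020)]{fritz2020}
T.~Fritz.
A synthetic approach to Markov kernels, conditional independence and theorems on sufficient statistics.
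\emph{Advances in Mathematics}, 370, 2020.

\bibitem[Fritz et~al.(2021)]{fritz2021}
T.~Fritz, P.~Perrone, and S.~Rezagholi.
Probability, valuations, hyperspace: three monads on Top and the support as a morphism.
\emph{Mathematical Structures in Computer Science}, 31, 2021.

\bibitem[Kaba et~al.(2023)]{kaba2023}
S.-O.~Kaba, A.~K.~Mondal, Y.~Zhang, Y.~Bengio, and S.~Ravanbakhsh.
Equivariance with learned canonicalization functions.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Kim et~al.(2023)]{kim2023}
J.~Kim, T.~D.~Nguyen, A.~Suleymanzade, H.~An, and S.~Hong.
Learning probabilistic symmetrization for architecture agnostic equivariance.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Mac~Lane(1998)]{maclane1998}
S.~Mac~Lane.
\emph{Categories for the Working Mathematician}.
Springer, second edition, 1998.

\bibitem[May(1996)]{may1996}
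J.~P.~May.
\emph{Equivariant Homotopy and Cohomology Theory}.
CBMS Regional Conference Series in Mathematics 91. American Mathematical Society, 1996.

\bibitem[Moss and Perrone(2023)]{moss2023}
S.~Moss and P.~Perrone.
A category-theoretic proof of the ergodic decomposition theorem.
\emph{Ergodic Theory and Dynamical Systems}, 43, 2023.

\bibitem[Zhang et~al.(2025)]{zhang2025}
L.~Zhang, K.~Ashouritaklimi, Y.~W.~Teh, and R.~Cornish.
SymDiff: equivariant diffusion via stochastic symmetrisation.
In \emph{International Conference on Learning Representations}, 2025.

\end{thebibliography}

\appendix

\section{Proofs: Groups and cosets in Markov categories}

\subsection{Proof of Theorem \ref{thm:topstoch}} \label{app:topstoch}

We keep the points of $X$ and retain only its invariant open sets.
This construction, and the idea of enlarging open rectangles to invariant ones, are from Appendix A.4 of \citet{cornish2024a}, which adapts Proposition 3.7 of \citet{moss2023}.

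The argument there takes four propositions and a lemma.
Its main complication is that the group operations need not send points of $G$ to points, so the group axioms must be applied inside integrals.
We avoid this by using the deterministic morphisms $I \to G$, which form an ordinary group, in place of the points.
We also prove the coequaliser property and its preservation in a single step.

\begin{proof}
	Let $\alpha : G \otimes X \to X$ be an action, and let $\Gamma$ be the group of deterministic morphisms $I \to G$.
	It contains the Dirac measure $\delta_g$ of each point $g$.
	For $\gamma \in \Gamma$, put $\alpha_\gamma \coloneqq \alpha \circ (\gamma \otimes \id_X)$, so that $\alpha_e = \id_X$ and $\alpha_{\gamma\gamma'} = \alpha_\gamma \circ \alpha_{\gamma'}$.

	For open $V \subseteq X$, the function $x \mapsto \alpha_\gamma(V|x)$ is zero-one and lower semicontinuous, so it is the indicator of an open set $\gamma^* V$.
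	The map $\gamma^*$ is monotone, $e^*$ is the identity, and the composition formula gives $(\gamma\gamma')^* = \gamma'^* \circ \gamma^*$.
	Each $\gamma^*$ is therefore an order automorphism of the lattice of open sets, and so preserves unions and finite intersections.
	Hence the open sets fixed by every $\gamma^*$ form a topology.
	Let $X/G$ be $X$ with this topology, and let $q$ be the Dirac kernel of the identity function $X \to X/G$.
	Then $q$ is deterministic, and for $V$ open in $X/G$,
	\[
		(q \circ \alpha)(V|g, x) = \mathbf{1}_{\delta_g^* V}(x) = \mathbf{1}_V(x) = (q \circ \varepsilon)(V|g, x).
	\]
	Borel probability measures are determined by their values on open sets, so $q \circ \alpha = q \circ \varepsilon$.

	Now let $k : X \otimes W \to Y$ satisfy $k \circ (\alpha \otimes \id_W) = k \circ (\varepsilon \otimes \id_W)$.
	Attaching $\gamma$ to the $G$-input gives $k \circ (\alpha_\gamma \otimes \id_W) = k$.
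	Since $q \otimes \id_W$ is the identity on points, the only possible factorisation of $k$ through it consists of the same measures $k(dy|x, w)$.
	These define a morphism $X/G \otimes W \to Y$ provided that, for all open $B \subseteq Y$ and real $t$, the set
	\[
		U \coloneqq \{(x, w) \mid k(B|x, w) > t\}
	\]
	is open in $X/G \otimes W$.
	We know that $U$ is a union of open rectangles $V \times N$ of $X \otimes W$.
	For any such rectangle, and any $\gamma \in \Gamma$, $x \in \gamma^* V$ and $w \in N$, the measure $\alpha_\gamma(dx'|x)$ is concentrated on $V$, so
	\[
		k(B|x, w) = \int_V k(B|x', w) \, \alpha_\gamma(dx'|x) > t.
	\]
	Thus $V \times N \subseteq \big(\bigcup_{\gamma \in \Gamma} \gamma^* V\big) \times N \subseteq U$.
	The union here is fixed by $\Gamma$, and hence open in $X/G$.
	So $U$ is open in $X/G \otimes W$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coset-action}} \label{app:coset-action}

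This is the usual descent argument, as in \citet{cornish2024a}, specialised to the one case we need.

\begin{proof}
	The morphism $r \coloneqq \id_G \otimes q$ is a coequaliser of $\id_G \otimes \rho$ and $\id_G \otimes \varepsilon$.
	Since $q(gg'\varphi(h)^{-1}) = q(gg')$, there is a unique $\beta : G \otimes G/H \to G/H$ with $\beta \circ r = q \circ \mu$.
	Both $\beta \circ r$ and $r$ are deterministic, so
	\[
		\cop \circ \beta \circ r = (\beta \otimes \beta) \circ (r \otimes r) \circ \cop = (\beta \otimes \beta) \circ \cop \circ r.
	\]
	Cancelling $r$ shows that $\beta$ is deterministic.
	Writing it with a dot, we have
	\[
		g \cdot (g' \cdot q(g'')) = q(gg'g'') = (gg') \cdot q(g''), \qquad e \cdot q(g) = q(g).
	\]
	Cancelling the epimorphisms $\id_{G \otimes G} \otimes q$ and $q$ gives the two action axioms.
\end{proof}

\end{document}
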